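\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PB}{P_{\mathrm{B}}}
\newcommand{\EB}{\mathcal{E}_{\mathrm{B}}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Minimax optimal Bernoulli factory MCMC under loose bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernoulli factory Markov chain Monte Carlo samples a density $\pi=cp$ using a tractable bound $c$ and coins of unknown probability $p$. The portkey Barker's algorithm keeps the mean number of flips per iteration below $\beta/(1-\beta)$. When $p\ge\delta$, it pays for this by multiplying Barker's asymptotic variance by up to $1+R$ and adding a term of order $R$, where $R=(1-\beta)/(\beta\delta)$. We construct exact samplers with the same budget whose multiplier is of order $R/\log^2R$, and we show that it suffices for the harmonic mean of $p$ to be at least $\delta$. No change of acceptance probability can achieve this order. We also prove that no algorithm that explores the space through the proposal can do better, whether or not it is Markovian. This determines the minimax mean squared error up to universal constants. When $\log p$ varies slowly along proposed moves, the multiplier falls to order $\sqrt R$.
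\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(g)$ by averaging $g$ along a chain that leaves $\pi$ invariant. In the usual construction a candidate $y$ is drawn from a density $q(x,y)$ and is then accepted or rejected. The rule of \citet{barker} accepts with probability
\[
\alpha_{\mathrm B}(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)+\pi(y)q(y,x)}\,.
\]
Its kernel $\PB$ is less efficient than the Metropolis--Hastings kernel \citep{peskun}, but only by a factor of about two \citep{lr}. Either chain can therefore serve as the benchmark for a sampler that cannot evaluate $\pi$.

Many intractable posteriors factor as $\pi(x)=c(x)p(x)$, where $c$ is a tractable upper bound and $p(x)$ is the probability of an event that can be simulated. The two-coin algorithm of \citet{glr} simulates $\PB$ from such events, but it is slow when $c$ is loose. \citet{vglr} stabilise it with a \emph{portkey}, which abandons the candidate with probability $1-\beta$ before each flip. With $\kappa=(1-\beta)/\beta$, an iteration of their kernel $P_{(\beta)}$ uses one proposal and on average at most $1/\kappa$ flips. Their Theorem~4 bounds the resulting loss: if $p>\delta$ everywhere, then the asymptotic variance satisfies
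\begin{equation}
\label{eq:old}
\var(g,P_{(\beta)})\le(1+R)\var(g,\PB)+R\Var_\pi(g),\qquad R:=\frac{\kappa}{\delta}\,.
\end{equation}
Equality holds when $p\equiv\delta$, so a better bound needs a different sampler.

Later work has found acceptance probabilities closer to that of Metropolis--Hastings \citep{avlr} and faster factories for likelihoods that factorise \citep{sg}. The coins can also drive a pseudo-marginal chain \citep{ar}, whose dependence on the number of flips is studied by \citet{ll}, \citet{bpsw} and \citet{stl}. However, Section~\ref{sec:portkey} shows that, with access only to $c$ and the coins, a multiplier of order $R$ is unavoidable both for acceptance factories and for the pseudo-marginal chain.

We obtain a smaller order by letting the chain visit a second copy of the state space, on which the density is proportional to $c$. With the budget of $P_{(\beta)}$, and assuming only $\pi(1/p)\le1/\delta$, our \emph{two-layer} kernel $P_\delta$ satisfies, for $R>1$,
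\begin{equation}
\label{eq:new}
\var(g,P_\delta)\le\frac{13R}{\log^2R}\big\{\var(g,\PB)+3\Var_\pi(g)\big\}+12R\Var_\pi(g)\,.
\end{equation}
This is Theorem~\ref{thm:main}. When $p\ge\delta$, a $\pi$-reversible chain on the original space has the same guarantee with larger constants (Theorem~\ref{thm:marginal}). Both terms are of the best possible order. Theorem~\ref{thm:minimax} shows that, over problems with $p\ge\delta$, $\Var_\pi(g)\le1$ and $\var(g,\PB)\le\tau$, the minimax mean squared error from $n$ proposals and $n/\kappa$ flips is of order
\[
\frac1n\left(\frac{\tau R}{\log^2R}+R\right).
\]
Since \eqref{eq:new} is aimed at large $R$, we first give a simpler sampler whose bound improves \eqref{eq:old} for every $R$ (Theorem~\ref{thm:redirect}).

Several of our ingredients are old. Adjoining an easier distribution and discarding the time spent there is the idea of simulated tempering \citep{mp,gt}, used in likelihood-free inference by \citet{bcs}. Importance sampling from an inflated likelihood is discussed by \citet{vhf}, and \citet{fv} compare such estimators with direct MCMC through Dirichlet forms. Theorem~\ref{thm:redirect} adapts their argument to the portkey, and its multiplier is still of order $R$. To our knowledge, the order $R/\log^2R$ and its optimality are new.

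\section{The portkey two-coin algorithm and its limits}
\label{sec:portkey}

Let $\pi=cp$ be a probability density on $\cX$ with respect to a $\sigma$-finite measure $dx$, where $c>0$ and $0<p\le1$. We can evaluate $c$ up to a constant, sample and evaluate $q$, and flip independent coins with head probability $p_x=p(x)$. For a proposed pair, write $c_x=c(x)q(x,y)$ and $c_y=c(y)q(y,x)$, and write $x\sim y$ if $q(x,y)q(y,x)>0$. Throughout, $0<\beta<1$ and $g\in L^2(\pi)$.

A loop of the portkey two-coin algorithm selects $y$ with probability $c_y/(c_x+c_y)$, and $x$ otherwise. With probability $1-\beta$ the portkey fires and the chain stays at $x$. If it does not fire, the coin of the selected point is flipped. A head makes that point the next state, and a tail starts another loop. The acceptance probability is
\[
\alpha_{(\beta)}(x,y)=\frac{c_yp_y}{c_xp_x+c_yp_y+\kappa(c_x+c_y)}\,,
\]
and the number $F$ of flips satisfies
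\begin{equation}
\label{eq:budget}
\Pr(F\ge k)\le\beta^k\quad(k\ge1),\qquad\text{so that}\qquad \mathrm E(F)\le1/\kappa\,.
\end{equation}

We compare samplers through a variational formula. Let $P$ be reversible for a finite measure $\nu$, and let $G\in L^2(\nu)$ have $\nu(G)=0$. Put
\[
\cE_P(f)=\frac12\iint\nu(dz)P(z,dz')\{f(z)-f(z')\}^2,\qquad
H(G,P)=\sup_{f\text{ bounded}}\{2\nu(Gf)-\cE_P(f)\}\,.
\]
By the spectral theorem, $H(G,P)=\int(1-t)^{-1}e_G(dt)$, where $e_G$ is the spectral measure of $G$. Rescaling $f$ shows that, for $K>0$,
\begin{equation}
\label{eq:scale}
\sup_f\{2\nu(Gf)-K^{-1}\cE_P(f)\}=K\,H(G,P)\,.
\end{equation}
Call $P$ ergodic if $\cE_P$ vanishes only on almost everywhere constant functions. If $\nu$ is a probability measure, the asymptotic variance of averages of $G$ along the stationary chain is $2H(G,P)-\nu(G^2)$. If it is finite and $P$ is ergodic, a central limit theorem holds with this variance \citep{kv}. We assume that $\PB$ is ergodic, write $\EB$ for its Dirichlet form, and abbreviate $H(g-\pi(g),P)$ to $H(g,P)$. Thus, for $\pi$-reversible $P$,
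\begin{equation}
\label{eq:varH}
\var(g,P)+\Var_\pi(g)=2H(g,P)\,.
\end{equation}

The following observation, in the spirit of the negative results of \citet{ll}, explains why we do not look for a better acceptance probability.

\begin{theorem}
\label{thm:barrier}
Suppose that, for all $p_x,p_y\in(0,1]$, a Bernoulli factory uses at most $1/\kappa$ flips on average and has acceptance probabilities satisfying $c_xp_x\alpha(x,y)=c_yp_y\alpha(y,x)$. Then $\alpha(x,y)\le p_y/\kappa$. In particular, if $q$ is $\pi$-reversible and $p\equiv\delta$, the resulting kernel $P$ has
\begin{equation}
\label{eq:barrier}
\var(g,P)+\Var_\pi(g)\ge\frac R2\big\{\var(g,\PB)+\Var_\pi(g)\big\}\,.
\end{equation}
\end{theorem}

\begin{proof}
Take a finite record of flips with no head of the $p_y$-coin. The probability of producing this record and then accepting has the form $Kp_x^i(1-p_x)^j(1-p_y)^k$, where $K$ does not depend on $(p_x,p_y)$. Since $\alpha(x,y)\le c_yp_y/(c_xp_x)\to0$ as $p_y\to0$, we must have $K=0$. Acceptance therefore requires a head of the $p_y$-coin, and the mean number of such heads is at most $p_y/\kappa$. In the special case, $\alpha\le1/R$ and $\alpha_{\mathrm B}=1/2$, so $\cE_P\le(2/R)\EB$. Now apply \eqref{eq:scale} and \eqref{eq:varH}.
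\end{proof}

A pseudo-marginal chain that averages at most $1/\kappa$ flips also needs a head in order to move. Taking $f$ to depend on $x$ alone shows that it too obeys \eqref{eq:barrier}.

\section{Redirected portkey algorithm}
\label{sec:redirect}

Assume that $\pi(1/p)=\int c(x)\,dx$ is finite. For $\eta>0$, define a density on $\cX\times\{0,1\}$ by
\[
\mu(x,1)=\pi(x),\qquad\mu(x,0)=\eta\,c(x),
\]
with total mass $Z=1+\eta\,\pi(1/p)$. We call the second coordinate the \emph{layer}, and write $f_i(x)=f(x,i)$. Given a stationary, ergodic, $\mu$-reversible chain $(X_k,I_k)$ with kernel $P$, estimate $\pi(g)$ by
\[
\hat g_n=\frac{\sum_{k=1}^nI_k\,g(X_k)}{\sum_{k=1}^nI_k}\,.
\]
This estimator is strongly consistent. Let $G(x,i)=i\{g(x)-\pi(g)\}$. Since $n^{-1}\sum_k I_k\to1/Z$, Slutsky's lemma shows that $\sqrt n\{\hat g_n-\pi(g)\}$ is asymptotically normal with variance
\begin{equation}
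\label{eq:ratio}
\var(g,P):=Z\{2H(G,P)-\Var_\pi(g)\}
\end{equation}
whenever this is finite. Here $H$ is computed with the unnormalised measure $\mu$. Note that $n$ counts the iterations in both layers, so \eqref{eq:ratio} charges for the discarded ones.

Algorithm~\ref{alg:redirect} alters a single line of the portkey two-coin algorithm. When the portkey fires, the chain goes to the selected point, in layer $0$. For a given pair $(x,y)$, the running time is unchanged.

\begin{algorithm}[h]
\caption{Redirected portkey update from $(x,i)$}\label{alg:redirect}
\begin{algorithmic}[1]
\State Draw $y\sim q(x,\cdot)$
\State Set $v=y$ with probability $c_y/(c_x+c_y)$, and $v=x$ otherwise
\State With probability $1-\beta$, output $(v,0)$
\State Flip the $p(v)$-coin. On a head, output $(v,1)$. On a tail, go to Step 2
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:redirect}
The kernel $P_{\mathrm r}$ of Algorithm~\ref{alg:redirect} satisfies \eqref{eq:budget}, and is ergodic and $\mu$-reversible with $\eta=\kappa$. Moreover,
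\[
\var(g,P_{\mathrm r})\le\{1+\kappa\,\pi(1/p)\}\var(g,\PB)\,.
\]
\end{theorem}

\begin{proof}
Each flip requires surviving Step 3, which gives \eqref{eq:budget}. Given $(x,y)$, assign the four outputs the weights $w(x,j)=\mu(x,j)q(x,y)$ and $w(y,j)=\mu(y,j)q(y,x)$, with sum $D$. One loop outputs $z'$ with probability $\beta w(z')/(c_x+c_y)$, so the algorithm outputs $z'$ with probability $w(z')/D$. The flow from $z$ to $z'$ through this pair is $w(z)w(z')/D$, which is symmetric. Hence $P_{\mathrm r}$ is reversible, and symmetrising in $(x,y)$ gives
\begin{equation}
\label{eq:four}
\cE_{P_{\mathrm r}}(f)=\frac14\iint\sum_{z,z'}\frac{w(z)w(z')}{D}\{f(z)-f(z')\}^2\,dx\,dy
=\frac12\iint\min_{t}\sum_zw(z)\{f(z)-t\}^2\,dx\,dy\,.
\end{equation}
Deleting the two layer-$0$ terms from the last sum leaves $\EB(f_1)$. Thus $\cE_{P_{\mathrm r}}(f)\ge\EB(f_1)$, and so $H(G,P_{\mathrm r})\le H(g,\PB)$. If \eqref{eq:four} vanishes, then $f_1$ is constant and $f_0=f_1$, which proves ergodicity. The bound follows from \eqref{eq:varH} and \eqref{eq:ratio}.
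\end{proof}

If $p\ge\delta$, then $\kappa\,\pi(1/p)\le R$. Theorem~\ref{thm:redirect} thus removes the second term of \eqref{eq:old} and replaces the infimum of $p$ by its harmonic mean. The multiplier can still be of order $R$; see Section~\ref{sec:alternating}.

\section{Two-layer portkey Barker's method}
\label{sec:twolayer}

To lower the order, we take $\eta$ much smaller than $\kappa$ and propose the layer together with the point. Layer $1$ then moves well where $p$ is large, and layer $0$ carries enough mass where $p$ is small. A move between a large-$p$ point in layer $1$ and a small-$p$ point in layer $0$ only needs the better of the two coins.

Set $\bar c(x,1)=c(x)$ and $\bar c(x,0)=\beta\eta\,c(x)$. The coin of a state $(x,1)$ is the $p(x)$-coin. Algorithm~\ref{alg:two} describes one iteration, and $P_\eta$ denotes its kernel.

\begin{algorithm}[h]
\caption{Two-layer portkey update from $z=(x,i)$}\label{alg:two}
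\begin{algorithmic}[1]
\State With probability $1/3$, set $z'=(x,1-i)$ and $q_z=q_{z'}=1$. Otherwise draw $y\sim q(x,\cdot)$ and $j\sim\mathrm{Bern}(1/2)$, and set $z'=(y,j)$, $q_z=q(x,y)$ and $q_{z'}=q(y,x)$
\State Select $v\in\{z,z'\}$ with probability proportional to $\bar c(v)q_v$
\State If $v$ is in layer $0$, output $v$
\State With probability $1-\beta$, output $z$
\State Flip the coin of $v$. On a head, output $v$. On a tail, go to Step 2
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:valid}
Let $\lambda(x,1)=1+\kappa/p_x$ and $\lambda(x,0)=1$. Algorithm~\ref{alg:two} satisfies \eqref{eq:budget} and accepts $z'$ with probability
\[
\alpha(z,z')=\frac{\mu(z')q_{z'}}{\lambda(z)\mu(z)q_z+\lambda(z')\mu(z')q_{z'}}\,.
\]
The kernel $P_\eta$ is $\mu$-reversible and ergodic.
\end{theorem}

\begin{proof}
Each flip requires surviving Step 4, which gives \eqref{eq:budget}. Let $K=\beta/\{\bar c(z)q_z+\bar c(z')q_{z'}\}$. A loop selects $v$ and outputs it at Step 3 or Step 5 with probability $K\mu(v)q_v$. It selects $v$ and stops for any reason with probability $K\lambda(v)\mu(v)q_v$. The formula follows, and its denominator is symmetric, so detailed balance holds.

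Consequently $\cE_{P_\eta}=\cE_{\mathrm{mv}}+\cE_{\mathrm{sw}}$, where the moves and the layer switches contribute
\begin{equation}
\label{eq:forms}
\cE_{\mathrm{mv}}(f)=\frac16\iint_{x\sim y}\sum_{i,j}\frac{\{f_i(x)-f_j(y)\}^2}{r_{ij}}\,dx\,dy,\qquad
\cE_{\mathrm{sw}}(f)=\frac13\,\pi\!\left(\frac{\eta\,(f_1-f_0)^2}{p+\kappa+\eta}\right),
\end{equation}
with
\[
r_{ij}=\frac{\lambda(x,i)}{\mu(y,j)q(y,x)}+\frac{\lambda(y,j)}{\mu(x,i)q(x,y)}\,.
\]
If both forms vanish, then $f_0=f_1$ and $\EB(f_1)=0$, so $f$ is constant.
\end{proof}

This acceptance probability belongs to the family of \citet[Theorem~1]{vglr}, applied on the doubled space. The gain comes from how the layers share the work. In electrical terms, the $r_{ij}$ are resistances, and we send a fraction $\theta_x$ of the current at $x$ through layer $1$. Let $\theta_x\in[0,1]$ be a nondecreasing function of $p_x$, and define
\[
A_1=\sup_x\frac{\kappa\,\theta_x^2}{p_x},\qquad
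A_0=\sup_x\frac{(1-\theta_x)^2p_x}{\eta},\qquad
A_\times=\frac\kappa\eta\,\sup_{x\sim y,\ p_x\ge p_y}(\theta_x-\theta_y)^2\,\frac{p_y}{p_x}\,.
\]
The algorithm does not use $\theta$, so the next result holds for all choices at once.

\begin{theorem}
\label{thm:compare}
If $\Lambda:=1+A_1+A_0+A_\times$ is finite, then
\[
2H(G,P_\eta)\le3\Lambda\big\{\var(g,\PB)+3\Var_\pi(g)\big\}+\frac{6\kappa}{\eta}\Var_\pi(g)\,.
\]
\end{theorem}

\begin{proof}
Assume that $\pi(g)=0$. For bounded $f$, set $\bar f=\theta f_1+(1-\theta)f_0$. We first show that
\begin{equation}
\label{eq:key}
\EB(\bar f)\le3\Lambda\,\cE_{\mathrm{mv}}(f)\,.
\end{equation}
Both sides are integrals of symmetric functions of $(x,y)$, so consider $x\sim y$ with $p_x\ge p_y$. Then $\theta_x\ge\theta_y$, and
\begin{equation}
\label{eq:split}
\bar f(x)-\bar f(y)=\theta_y\{f_1(x)-f_1(y)\}+(\theta_x-\theta_y)\{f_1(x)-f_0(y)\}+(1-\theta_x)\{f_0(x)-f_0(y)\}.
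\end{equation}
With $a=\pi(x)q(x,y)$ and $b=\pi(y)q(y,x)$, the three relevant resistances are
\[
r_{11}=\frac{1+\kappa/p_y}{a}+\frac{1+\kappa/p_x}{b},\qquad
r_{10}=\frac1a+\frac{(1+\kappa/p_x)p_y}{\eta b},\qquad
r_{00}=\frac{p_x}{\eta a}+\frac{p_y}{\eta b}\,.
\]
Let $r=\theta_y^2r_{11}+(\theta_x-\theta_y)^2r_{10}+(1-\theta_x)^2r_{00}$. The coefficient of $1/a$ in $r$ is
\[
\big\{\theta_y^2+(\theta_x-\theta_y)^2\big\}+\frac{\kappa\theta_y^2}{p_y}+\frac{(1-\theta_x)^2p_x}{\eta}\le1+A_1+A_0\,.
\]
The coefficient of $1/b$ is
\[
\theta_y^2+\frac{\kappa\theta_y^2}{p_x}+\big\{(\theta_x-\theta_y)^2+(1-\theta_x)^2\big\}\frac{p_y}{\eta}+\frac\kappa\eta(\theta_x-\theta_y)^2\frac{p_y}{p_x}\le1+A_1+A_0+A_\times\,,
\]
because $p_x\ge p_y$ and the term in braces is at most $(1-\theta_y)^2$. Hence $r\le\Lambda(a+b)/(ab)$. Applying the Cauchy--Schwarz inequality to \eqref{eq:split} gives
\[
\frac{ab}{a+b}\{\bar f(x)-\bar f(y)\}^2\le\Lambda\sum_{i,j}\frac{\{f_i(x)-f_j(y)\}^2}{r_{ij}}\,,
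\]
and integration proves \eqref{eq:key}.

Next, $\mu(Gf)=\pi(gf_1)=\pi(g\bar f)+\pi\{g(1-\theta)(f_1-f_0)\}$. By \eqref{eq:key} and \eqref{eq:scale},
\[
2\pi(g\bar f)-\cE_{\mathrm{mv}}(f)\le3\Lambda\,H(g,\PB)\,.
\]
By \eqref{eq:forms} and the inequality $2st-t^2/K\le Ks^2$, applied pointwise,
\[
2\pi\{g(1-\theta)(f_1-f_0)\}-\cE_{\mathrm{sw}}(f)\le3\,\pi\!\left\{g^2(1-\theta)^2\,\frac{p+\kappa+\eta}{\eta}\right\}\le3\Big(\Lambda+\frac\kappa\eta\Big)\Var_\pi(g)\,.
\]
Add the last two displays, take the supremum over $f$, and use \eqref{eq:varH}.
\end{proof}

We now take $\theta$ to be linear in $\log p$, like the logarithmic cut-off functions of potential theory.

\begin{theorem}
\label{thm:main}
Suppose that $\pi(1/p)\le1/\delta$ and $R=\kappa/\delta>1$, and take $\eta=\delta$. Then
\[
\var(g,P_\delta)\le M\big\{\var(g,\PB)+3\Var_\pi(g)\big\}+12R\Var_\pi(g),\qquad M=\frac{13R}{\log^2R}\,.
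\]
If also $|\log p_x-\log p_y|\le\varepsilon$ whenever $x\sim y$, the bound holds with $M=6+3\sqrt R+3\varepsilon^2R/8$.
\end{theorem}

\begin{proof}
Here $Z\le2$, so by \eqref{eq:ratio} and Theorem~\ref{thm:compare} it is enough to find $\theta$ with $6\Lambda\le M$. For $0<p_-<p_+$, let $\ell=\log(p_+/p_-)$ and let $\theta_x$ be $\ell^{-1}\log(p_x/p_-)$, truncated to $[0,1]$. Then
\[
\theta_x>0\ \Rightarrow\ p_x\ge p_-e^{\ell\theta_x},\qquad\qquad
\theta_x<1\ \Rightarrow\ p_x\le p_-e^{\ell\theta_x}=p_+e^{-\ell(1-\theta_x)}\,.
\]
In particular, $\theta_x>\theta_y$ implies $p_y/p_x\le e^{-\ell(\theta_x-\theta_y)}$. Since $t^2e^{-\ell t}\le4/(e\ell)^2$ for $t\ge0$,
\[
A_1\le\frac{4}{e^2\ell^2}\,\frac{\kappa}{p_-},\qquad
A_0\le\frac{4}{e^2\ell^2}\,\frac{p_+}{\delta},\qquad
A_\times\le\frac{4R}{e^2\ell^2}\,.
\]
Take $p_-=\delta$ and $p_+=\kappa$, so that $\ell=\log R$. As $R/\log^2R\ge e^2/4$ for $R>1$,
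\begin{equation}
\label{eq:Lambda}
\Lambda\le1+\frac{12R}{e^2\log^2R}\le\frac{16R}{e^2\log^2R}\le\frac{13R}{6\log^2R}\,.
\end{equation}
For the second claim take $p_\pm=e^{\pm2}\sqrt{\kappa\delta}$, so that $\ell=4$ and $A_1,A_0\le\sqrt R/4$. For $x\sim y$ we have $|\theta_x-\theta_y|\le\varepsilon/4$, and hence $A_\times\le\varepsilon^2R/16$.
\end{proof}

The first multiplier is below $1+R$ for all $R\ge37$. The second is of order $\sqrt R$ when $\varepsilon\le R^{-1/4}$, as happens for a random walk with sufficiently short steps when $\log p$ is Lipschitz.

The sampler is exact for every $\eta$, and the long-run fraction of time in layer $1$ is $1/Z$. Thus $\pi(1/p)\le1/\eta$ precisely when the chain spends at least half of its time in layer $1$. This gives a way to choose $\eta$ from pilot runs.

\section{Marginal two-layer algorithm}
\label{sec:marginal}

Inside a Gibbs sampler, for example, one may want a $\pi$-reversible kernel on $\cX$ itself. Algorithm~\ref{alg:marginal} obtains one by making occasional excursions with $P_\delta$, much as in the surrogate transition method of \citet[Section~9.4.3]{liu}.

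Take $\eta=\delta$. To \emph{draw a layer at $x$}, repeat the following until a value is returned: with probability $\delta/(1+\delta)$ return $0$; otherwise flip the $p_x$-coin and return $1$ on a head. The result is $1$ with probability
\[
\rho(x)=\frac{p_x}{p_x+\delta}=\frac{\mu(x,1)}{\mu(x,0)+\mu(x,1)}\,,
\]
and the mean number of flips is $1/(p_x+\delta)\le1/\delta$.

\begin{algorithm}[h]
\caption{Marginal two-layer update from $x$}\label{alg:marginal}
\begin{algorithmic}[1]
\State With probability $1-1/(4R)$, output $x$
\State Draw a layer $i$ at $x$, and a geometric variable $N\in\{0,1,\dots\}$ with mean $2R$
\State Run Algorithm~\ref{alg:two} for $N$ iterations from $(x,i)$, ending at $(y,j)$
\State Draw a fresh layer at $y$. If it is $1$, output $y$. Otherwise output $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:marginal}
Let $R=\kappa/\delta>1$. The kernel $P_*$ of Algorithm~\ref{alg:marginal} is $\pi$-reversible. From every state it uses on average at most one proposal and at most $1/\kappa$ flips. If $p\ge\delta$, then
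\[
\var(g,P_*)\le\frac{52R}{\log^2R}\big\{\var(g,\PB)+3\Var_\pi(g)\big\}+80R\Var_\pi(g)\,.
\]
For every $n$, the average of $g$ over $n$ consecutive states of the stationary chain has mean squared error at most $\var(g,P_*)/n$.
\end{theorem}

\begin{proof}
The mean number of proposals is at most $2R/(4R)$. The mean number of flips is at most $(2R/\kappa+2/\delta)/(4R)=1/\kappa$.

Step 3 has the $\mu$-reversible kernel $S=\{I+2R(I-P_\delta)\}^{-1}$. If $x$ has law $\pi$, then $(x,i)$ has density $\rho(x)\mu(x,i)$. Hence, off the diagonal,
\[
\pi(dx)P_*(x,dy)=\frac{\rho(x)\rho(y)}{4R}\sum_{i,j}\mu(dx,i)\,S\big((x,i),(dy,j)\big)\,,
\]
which is symmetric. If $p\ge\delta$, then $\rho\ge1/2$. Regarding a function $f$ on $\cX$ as a function that ignores the layer, we get $\cE_{P_*}(f)\ge\cE_S(f)/(16R)$ and $\pi[\{g-\pi(g)\}f]=\mu(Gf)$. So $H(g,P_*)\le16R\,H(G,S)$ by \eqref{eq:scale}.

A spectral value $t$ of $P_\delta$ corresponds to $s=\{1+2R(1-t)\}^{-1}$ for $S$, and $(1-s)^{-1}=1+\{2R(1-t)\}^{-1}$. Therefore
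\[
H(g,P_*)\le16R\Var_\pi(g)+8H(G,P_\delta)\,.
\]
Theorem~\ref{thm:compare}, \eqref{eq:Lambda} and \eqref{eq:varH} give the variance bound. Finally, $P_*$ stays put with probability at least $1/2$, so it is a positive operator. All autocovariances are then nonnegative, which proves the last claim.
\end{proof}

\section{Optimality}
\label{sec:optimal}

A \emph{problem} is a tuple $(\cX,c,p,q,g)$ as in Section~\ref{sec:portkey}, except that we now leave $c$ unnormalised, so that $\pi\propto cp$. Let $\mathcal C(\delta,\tau)$ be the class of problems with $p\ge\delta$, $\Var_\pi(g)\le1$ and $\var(g,\PB)\le\tau$.

A \emph{local algorithm} is given one draw $X_0$ from $\pi$. It \emph{holds} $X_0$ and every point that it has since drawn from the proposal. At any held point it may draw a proposal or flip the coin. It may evaluate $c$, $g$ and $q$ at held points free of charge. It has unlimited memory and randomness, knows $\delta$ and $\tau$, and ends by reporting an estimate $\hat g$. All the samplers above are local. Define
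\[
\mathcal M_n=\inf\ \sup_{\mathcal C(\delta,\tau)}\mathrm E\big[\{\hat g-\pi(g)\}^2\big]\,.
\]
The infimum is over local algorithms that, on every problem in the class, use on average at most $n$ proposals and at most $n/\kappa$ flips.

\begin{theorem}
\label{thm:minimax}
Let $1/2\le\beta<1$, $R=\kappa/\delta\ge2$ and $\tau\ge1$, and put $V=\tau R/\log^2R+R$. For every integer $n\ge V$,
\[
10^{-6}\,\frac Vn\ \le\ \mathcal M_n\ \le\ 208\,\frac Vn\,.
\]
\end{theorem}

The lower bound hides a path in a binary tree, along which $p$ doubles each time $c$ halves. At depth $k$ there are $2^k$ candidates for the path, and testing one takes about $1/(2^k\delta)$ flips, so no depth is cheaper to search than another. For lower bounds on local exploration of graphs without coins, see \citet{ch}.

\begin{proof}
The upper bound follows from Theorem~\ref{thm:marginal}, since $\tau+3\le4\tau$. For the lower bound, note that $\kappa\le1$, $\delta\le1/2$ and $n\ge R$.

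\emph{Step 1: the term $R/n$.} Let $\cX=\{-1,1\}$, $c\equiv1$, $q(x,-x)=1$ and $g(x)=x$. Put $u=\{R/(9n)\}^{1/2}\le1/3$. For $\sigma=\pm1$, let $p(\sigma)=\delta(1+u)$ and $p(-\sigma)=\delta$. Barker's chain gives independent draws, so both problems are in the class. Their means are $\pi(g)=\sigma\Delta$, with $\Delta=u/(2+u)\ge u/3$.

The Kullback--Leibler divergence between $\mathrm{Bern}(s)$ and $\mathrm{Bern}(t)$ is at most $(s-t)^2/\{t(1-t)\}$. As $\delta\le p\le2/3$, each flip contributes at most $3\delta u^2$ to the divergence between the two laws of the run. The initial draw contributes $\Delta\log(1+u)\le u^2/2$. By the chain rule, the total is at most $3u^2n/R+u^2/2<1/2$. By Pinsker's inequality, the two laws have a common part of mass at least $1/2$. Since $\{(\hat g-\Delta)^2+(\hat g+\Delta)^2\}/2\ge\Delta^2$,
\begin{equation}
\label{eq:low1}
\mathcal M_n\ge\frac{\Delta^2}{2}\ge\frac{R}{162\,n}\,.
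\end{equation}
Let $h=\lfloor\log_2R\rfloor\ge1$. If $\tau<144h$, then $\tau/\log^2R\le144/\log^22<300$, so $V\le301R$ and \eqref{eq:low1} proves the theorem. From now on assume that $\omega:=\tau/(144h)\ge1$.

\emph{Step 2: the hard problems.} Take $m=\lceil52n/R\rceil\le53n/R$ complete binary trees of depth $h$. The proposal crosses each tree edge, in either direction, with probability $1/3$. It moves from a root to each other root with probability $1/(3m)$. All remaining probability is placed on the current point.

In tree $t$, mark a leaf $L_t$ and the path from the root to it. At a vertex $v$ of depth $k$, set
\[
c(v)=\frac{2^{-k}}{\delta},\qquad
p(v)=\begin{cases}2^k\delta&\text{if $v$ is marked,}\\ \delta&\text{otherwise.}\end{cases}
\]
Then $\delta\le p\le R\delta\le1$. The weight $w=cp$ is $1$ at marked vertices and $2^{-k}$ elsewhere. Each level of a tree has weight between $1$ and $2$. The total weight $W$ does not depend on the marks, each tree has weight $W/m$, and
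\[
h+1\le W/m\le2(h+1)\le4h\,.
\]
With $g\equiv0$, this is the \emph{null problem}. It belongs to $\mathcal C(\delta,\tau)$.

Given an index $J\le m$ and a sign $\sigma$, the \emph{planted problem} has one more point $\star$, with $p(\star)=\delta$ and $c(\star)=\omega/\delta$. Set $q(L_J,\star)=q(\star,L_J)=1/3$, and adjust the holding probabilities at these two points. Let $s=\pi(\star)=\omega/(W+\omega)$, and let $g=\sigma s^{-1/2}$ at $\star$ and $g=0$ elsewhere. Then $\pi(g)=\sigma\sqrt s$ and $\Var_\pi(g)\le1$. Using $n\ge\tau R/\log^2R$ and $\log R\le2h$, we find
\begin{equation}
\label{eq:s}
s\le\frac\omega W\le\frac{\tau R}{144\cdot52\,h^2n}<\frac14,\qquad\qquad
s\ge\frac{\omega}{2W}\ge\frac{\tau R}{144\cdot8\cdot53\,h^2n}\,.
\end{equation}

\emph{Step 3: the planted problem is in the class.} Write $D=(W+\omega)\EB(f)$. Then
\[
D=\sum_{\{x,y\}}\gamma_{xy}\{f(x)-f(y)\}^2,\qquad
\gamma_{xy}=\frac{q(x,y)w(x)w(y)}{w(x)+w(y)}\ge\frac12\,q(x,y)\min\{w(x),w(y)\}\,.
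\]
Let $o_t$ be the root of tree $t$. The $h+1$ edges from $o_J$ to $\star$ have $\gamma\ge1/6$, and edges between roots have $\gamma=1/(6m)$. Hence
\[
\{f(\star)-f(o_J)\}^2\le6(h+1)D,\qquad\frac1m\sum_t\{f(o_J)-f(o_t)\}^2\le6D\,.
\]
The edge from a non-root vertex $v$ to its parent $v^-$ has $\gamma\ge w(v)/6$. The subtree rooted at $v$ has weight at most $w(v)W/m$. This is clear if $v$ is marked, and otherwise each level of the subtree has weight $w(v)$. Let $o(v)$ be the root above $v$. The Cauchy--Schwarz inequality along the path from $o(v)$ to $v$ now gives
\[
\sum_{v\ne\star}\frac{w(v)}W\{f(o(v))-f(v)\}^2\le\frac hm\sum_{v\text{ non-root}}w(v)\{f(v^-)-f(v)\}^2\le6hD\,.
\]
Combining the three bounds,
\[
\sum_{v\ne\star}\frac{w(v)}W\{f(\star)-f(v)\}^2\le3(12h+12)D\le72hD\,.
\]
Since $\operatorname{Cov}_\pi(g,f)=\sigma\sqrt s\,(1-s)\sum_{v\ne\star}w(v)\{f(\star)-f(v)\}/W$, Jensen's inequality yields
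\[
\operatorname{Cov}_\pi(g,f)^2\le72h\,sD=72h\omega\,\EB(f)\,.
\]
Thus $H(g,\PB)\le72h\omega$, and $\var(g,\PB)\le144h\omega=\tau$.

\emph{Step 4: few marked leaves are reached.} Let $L_1,\dots,L_m$ be independent uniform leaves, and run any admissible algorithm on the null problem. At a given moment, call a tree \emph{exposed} if it contains $X_0$, has produced a head, or has received at least $1/(4\delta)$ flips.

The functions $c$, $q$ and $g$ do not depend on the marks. The probability of the observed $X_0$, and that of each observed flip, depends only on the mark of the tree concerned. The likelihood of the history therefore factorises over the trees. If tree $t$ is unexposed and has been flipped at $v_1,\dots,v_N$, its factor is $\prod_{i\le N}\{1-p(v_i)\}\le1$. A vertex of depth $k$ is marked with prior probability $2^{-k}$, so each $p(v_i)$ has prior mean at most $2\delta$. The factor thus has prior mean at least $1-2\delta N\ge1/2$. It follows that, while tree $t$ is unexposed, the posterior law of $L_t$ is at most twice its prior law.

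This has two consequences. First, a flip in an unexposed tree is a head with conditional probability at most $4\delta$. Also, $F$ flips can bring at most $4\delta F$ trees to the threshold $1/(4\delta)$. So the mean number of trees ever exposed is at most $1+8\delta n/\kappa=1+8n/R$. Second, a proposal returns the marked leaf of a currently unexposed tree with conditional probability at most $2\cdot2^{-h}\le4/R$.

Every marked leaf that is held either lies in a tree that is eventually exposed or was returned by such a proposal. The mean number of marked leaves ever held is therefore at most
\[
1+\frac{12n}{R}\le\frac{13n}{R}\le\frac m4\,.
\]

\emph{Step 5: conclusion.} Choose $J$ and $\sigma$ uniformly, independently of each other, of the marks and of the null run. Couple the planted run to the null run as follows. With probability $s$ it starts at $\star$. Otherwise it has the same initial point, and receives the same answers until $L_J$ is held. By Step 4, the null run ever holds $L_J$ with probability at most $1/4$. By \eqref{eq:s}, the two runs therefore coincide on an event of probability at least $1/2$. This event and the null output are jointly independent of $\sigma$. Averaging $(\hat g-\sigma\sqrt s)^2$ over $\sigma$ and using $h\le\log R/\log2$, we obtain
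\[
\mathcal M_n\ge\frac s2\ge\frac{\log^22}{144\cdot16\cdot53}\cdot\frac{\tau R}{n\log^2R}\ge2\cdot10^{-6}\,\frac{\tau R}{n\log^2R}\,.
\]
Averaging this bound with \eqref{eq:low1} completes the proof.
\end{proof}

The improvement cannot be recovered by retuning $\beta$ in the original method. When $p\equiv\delta$, an iteration of $P_{(\beta)}$ uses $1/(\kappa+\delta)$ flips on average and \eqref{eq:old} is an equality. Its variance times its cost is then at least $\var(g,\PB)/\delta$ for every $\beta$. By Theorem~\ref{thm:minimax} with $\beta=1/2$, the best worst-case product of mean squared error and cost, counting both proposals and flips, has order $\delta^{-1}\{1+\tau/\log^2(1/\delta)\}$.

\section{Examples}
\label{sec:examples}

The factor $\log^2R$ compares worst cases. The following two examples, both analytic, show that the gain on a given problem can be much larger.

\subsection{A bound that is arbitrarily loose}

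Let $\pi$ be uniform on $(0,1)$, with $q(x,y)=1$, $p(x)=\sqrt x$ and $g(x)=x^{-1/4}$. Then $\var(g,\PB)=3\Var_\pi(g)<\infty$. For any factory covered by Theorem~\ref{thm:barrier}, $\alpha(x,y)=\alpha(y,x)\le\sqrt x/\kappa$. Hence $\cE_P(f)\le(2/\kappa)\int_0^1\sqrt x\,f(x)^2\,dx$, and
\[
H(g,P)\ge\frac\kappa2\int_0^1\frac{\{g(x)-\pi(g)\}^2}{\sqrt x}\,dx=\infty\,.
\]
In particular, portkey Barker's method has infinite asymptotic variance for every $\beta<1$. On the other hand, $\pi(1/p)=2$, so Theorem~\ref{thm:redirect} gives $\var(g,P_{\mathrm r})\le3(1+2\kappa)\Var_\pi(g)$.

\subsection{Alternating tight and loose bounds}
\label{sec:alternating}

Let $\pi$ be uniform on a cycle of even length $k\ge4$, and let $q$ be the simple random walk. Let $p$ alternate between $\kappa\le1$ and $\delta<\kappa$. Every edge has an endpoint with $p=\delta$, so any factory covered by Theorem~\ref{thm:barrier} has $\alpha\le1/R$ and obeys \eqref{eq:barrier}.

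Redirecting the portkey does not help here. For $f$ that ignores the layer, taking $t$ in \eqref{eq:four} to be the value of $f$ at the endpoint with $p=\delta$ gives $\cE_{P_{\mathrm r}}(f)\le4\EB(f)$. Since $Z=(3+R)/2$,
\[
\var(g,P_{\mathrm r})\ge\frac{3+R}{8}\big\{\var(g,\PB)-3\Var_\pi(g)\big\}\,.
\]
For Algorithm~\ref{alg:two} with $\eta=\delta$, let $\theta$ be the indicator of $\{p=\kappa\}$. Then $A_1=A_0=A_\times=1$, and Theorem~\ref{thm:compare} gives
\[
\var(g,P_\delta)\le24\var(g,\PB)+(72+12R)\Var_\pi(g)\,.
\]
For the lowest nonconstant Fourier mode, $\var(g,\PB)/\Var_\pi(g)$ is of order $k^2$. If $k^2\ge R$, the two-layer sampler therefore beats all of these competitors by a factor of order at least $R$.

\section{Discussion}
\label{sec:discussion}

A limit on the number of flips forces a variance multiplier of order $R$ on any accept--reject factory. Allowing the chain to travel on the bound reduces this to $R/\log^2R$, and no local algorithm can reduce it further. The two-layer sampler needs no model input beyond the bound, the coins and the proposal, and it retains the geometric tail \eqref{eq:budget} of the running time.

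The results have limits. We have not optimised the constants or run numerical comparisons. The additive term in \eqref{eq:new} has a larger constant than that in \eqref{eq:old}, so Theorem~\ref{thm:redirect} gives the better guarantee when $R$ is moderate or Barker's chain mixes in a few steps. Algorithm~\ref{alg:marginal} matches the portkey budget in mean only. The lower bound concerns black-box access, and does not restrict methods that exploit further structure, such as that of \citet{sg}. Finally, we have treated coins attached to a single point and derived from an upper bound. \citet{vglr} also allow coins that depend on the proposed pair, and give a flipped algorithm based on lower bounds. We have not determined the minimax rate in those settings.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2023)]{avlr}
Agrawal, S., Vats, D., {\L}atuszy\'nski, K. and Roberts, G.~O. (2023). Optimal scaling of MCMC beyond Metropolis. \emph{Advances in Applied Probability}, 55:492--509.

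\bibitem[Andrieu and Roberts(2009)]{ar}
Andrieu, C. and Roberts, G.~O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics}, 37:697--725.

\bibitem[Barker(1965)]{barker}
Barker, A.~A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics}, 18:119--133.

\bibitem[Bornn et~al.(2017)]{bpsw}
Bornn, L., Pillai, N.~S., Smith, A. and Woodard, D. (2017). The use of a single pseudo-sample in approximate Bayesian computation. \emph{Statistics and Computing}, 27:583--590.

\bibitem[Bortot et~al.(2007)]{bcs}
Bortot, P., Coles, S.~G. and Sisson, S.~A. (2007). Inference for stereological extremes. \emph{Journal of the American Statistical Association}, 102:84--92.

\bibitem[Chierichetti and Haddadan(2018)]{ch}
Chierichetti, F. and Haddadan, S. (2018). On the complexity of sampling vertices uniformly from a graph. In \emph{Proceedings of ICALP 2018}. arXiv:1710.08815.

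\bibitem[Franks and Vihola(2020)]{fv}
Franks, J. and Vihola, M. (2020). Importance sampling correction versus standard averages of reversible MCMCs in terms of the asymptotic variance. \emph{Stochastic Processes and their Applications}, 130:6157--6183.

\bibitem[Geyer and Thompson(1995)]{gt}
Geyer, C.~J. and Thompson, E.~A. (1995). Annealing Markov chain Monte Carlo with applications to ancestral inference. \emph{Journal of the American Statistical Association}, 90:909--920.

\bibitem[Gon\c{c}alves et~al.(2017)]{glr}
Gon\c{c}alves, F.~B., {\L}atuszy\'nski, K. and Roberts, G.~O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Brazilian Journal of Probability and Statistics}, 31:732--745.

\bibitem[Kipnis and Varadhan(1986)]{kv}
Kipnis, C. and Varadhan, S.~R.~S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics}, 104:1--19.

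\bibitem[{\L}atuszy\'nski and Roberts(2013)]{lr}
{\L}atuszy\'nski, K. and Roberts, G.~O. (2013). CLTs and asymptotic variance of time-sampled Markov chains. \emph{Methodology and Computing in Applied Probability}, 15:237--247.

\bibitem[Lee and {\L}atuszy\'nski(2014)]{ll}
Lee, A. and {\L}atuszy\'nski, K. (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. \emph{Biometrika}, 101:655--671.

\bibitem[Liu(2001)]{liu}
Liu, J.~S. (2001). \emph{Monte Carlo Strategies in Scientific Computing}. Springer, New York.

\bibitem[Marinari and Parisi(1992)]{mp}
Marinari, E. and Parisi, G. (1992). Simulated tempering: a new Monte Carlo scheme. \emph{Europhysics Letters}, 19:451--458.

\bibitem[Peskun(1973)]{peskun}
Peskun, P.~H. (1973). Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika}, 60:607--612.

\bibitem[Sherlock et~al.(2017)]{stl}
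Sherlock, C., Thiery, A.~H. and Lee, A. (2017). Pseudo-marginal Metropolis--Hastings sampling using averages of unbiased estimators. \emph{Biometrika}, 104:727--734.

\bibitem[Stumpf-F\'etizon and Gon\c{c}alves(2025)]{sg}
Stumpf-F\'etizon, T. and Gon\c{c}alves, F.~B. (2025). Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438.

\bibitem[Vats et~al.(2022)]{vglr}
Vats, D., Gon\c{c}alves, F.~B., {\L}atuszy\'nski, K. and Roberts, G.~O. (2022). Efficient Bernoulli factory Markov chain Monte Carlo for intractable posteriors. \emph{Biometrika}, 109:369--385. Theorem numbers refer to arXiv:2004.07471.

\bibitem[Vihola et~al.(2020)]{vhf}
Vihola, M., Helske, J. and Franks, J. (2020). Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. \emph{Scandinavian Journal of Statistics}, 47:1339--1376.

\end{thebibliography}
\end{document}
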